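\documentclass[12pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{thrm}{\textbf{Theorem}}
\newtheorem{lemma}{\textbf{Lemma}}
\newtheorem{prop}{\textbf{Proposition}}
\newtheorem{cor}{\textbf{Corollary}}
\newcommand{\norm}[1]{\Vert#1\Vert}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Q}{\mathbf{Q}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Ps}{\mathcal{P}_{i^*}}
\newcommand{\Pe}{P_e^{(\tau)}}
\newcommand{\popt}{p^{(\mathrm{opt})}}
\newcommand{\Qup}{Q_{\mathrm{up}}}

\begin{document}
\title{A Short Proof of a Corrected PAC Bound for Distributed Stochastic
Optimization in a Non-stationary Environment}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper concerns users who share delayed information and seek to minimize a
time average cost under time average constraints, while the state is independent
across time but non-stationary. Bharath and Vaishali stated a Probably
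Approximately Correct (PAC) guarantee for an approximate Drift-Plus-Penalty (DPP)
algorithm in this setting. We show that their theorem is false as printed, and we
give a short proof of a corrected version for the same algorithm under the same
assumptions. The proof uses a Lyapunov function with a bounded gradient, so that
one concentration inequality yields both the cost bound and the constraint bound.
The mixing condition of the original statement is not needed, and neither is
strict feasibility. The printed inequalities are recovered, with a corrected
waiting time, when the constraints have slack and the estimation error is small.
\end{abstract}

\section{Introduction}
Many problems in scheduling, sensing and power control ask for the smallest time
average cost that keeps several time average penalties within given budgets. The
DPP method attaches a virtual queue to each budget and, in every slot, minimizes
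a sum of the cost and the queue-weighted penalties \cite{neelybook}. For i.i.d.\
states, the author in \cite{neely} extends the method to users who see only their
own state and some delayed common information. The guarantees there are in
expectation.

The authors in \cite{bv} let the distribution of the state vary with time and
estimate it from a window of $w$ samples. Their main result
\cite[Theorem 3]{bv} is a PAC bound on the cost and the penalties. Its proof first
bounds expectations, treating correct and incorrect estimates separately and using
four results of \cite{neely}. It then passes to sample paths through a decoupling
result of \cite{km}, which leaves an unverified mixing condition in the statement.
The sequel \cite{bv2} follows the same route, revises the error terms, and adds an
information theoretic study of the mixing coefficient. We know of no other proof.

The closest work in method is \cite{wyn}. It treats centralized DPP with i.i.d.\
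states under strict feasibility, using a stopped supermartingale and a tail bound
on the queues. For a single constraint, it truncates the queue at a fixed level
instead. The clipped weights used below are a vector form of that idea, arranged
to be the gradient of a Huber function \cite{huber} so that they telescope.
Norm-like Lyapunov functions, and distances to polyhedral sets combined with error
bounds, are familiar in the study of max-weight type policies \cite{hn,stz,stg}.
Strict feasibility is avoided in \cite{neelysimple} for bounds in expectation, and
in \cite{yll} for a different algorithm.

\subsection{Main Contribution of the Paper}
\begin{enumerate}
\item We prove a corrected form of \cite[Theorem 3]{bv} for every value of the
tradeoff parameter $V$ (see Theorem \ref{thm:main}). Both parts follow from one
sample path inequality. There is no mixing coefficient, coupling, stopping time or
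preliminary tail bound on the queues. Apart from elementary facts on projections,
the proof imports only Hoeffding's lemma and Hoffman's bound for linear
inequalities. The latter is unnecessary under strict feasibility.
\item We do not prove the statement exactly as printed, because it is false (see
Proposition \ref{prop:counter}). Estimation errors can cause a constraint
violation that does not vanish with time, and the waiting time must be of order
$\epsilon^{-2}$ rather than $\epsilon^{-1}$. The changes are listed in
Sec.~\ref{sec:interp}.
\item We give conditions under which the printed inequalities do hold (see
Corollary \ref{cor:printed}). We also obtain almost sure bounds without any
mixing condition.
\end{enumerate}
Sec.~\ref{sec:model} sets up the model, and Sec.~\ref{sec:results} states the
algorithm and the results. Sec.~\ref{sec:interp} compares them with \cite{bv}, and
Sec.~\ref{sec:concl} has closing remarks. All proofs are in the appendices.

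\section{System Model}\label{sec:model}
The model is that of \cite{bv}. In slot $\tau=0,1,\ldots$, user
$i\in\{1,\ldots,N\}$ sees a state $\omega_i(\tau)\in\Omega_i$ and takes an action
$\alpha_i(\tau)\in\mathcal{A}_i$, where both sets are finite. The state vectors
$\omega(\tau)\in\Omega\triangleq\prod_i\Omega_i$ are independent, and
$\omega(\tau)$ has law $\pi_\tau$ in a closed set $\mathcal{P}$. A policy is
\emph{distributed} if $\alpha_i(\tau)=f_i(\omega_i(\tau),X(\tau))$ for some
functions $f_i$ and common information $X(\tau)$ independent of $\omega(\tau)$.

Each slot produces the values $p_k(\tau)\triangleq p_k(\alpha(\tau),\omega(\tau))$,
where $k=0$ is the cost and $k=1,\ldots,K$ are the penalties. A bar denotes an
average over the first $t$ slots, as in
$\bar p_k(t)\triangleq\frac1t\sum_{\tau<t}p_k(\tau)$. The problem, assumed
feasible, is
\[
\mathbf{P_0}:\quad \text{minimize }\limsup_{t\to\infty}\E\bar p_0(t)
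\quad\text{s.t.}\quad \limsup_{t\to\infty}\E\bar p_k(t)\le c_k,
\quad k=1,\ldots,K,
\]
over distributed policies. Its optimal value is $\popt$.

\textbf{Assumption 1:} $\norm{\pi_\tau-\pi}_1\to0$ for some probability measure
$\pi$.

\textbf{Definition 1:} A set
$\{\mathcal{P}_1,\ldots,\mathcal{P}_M\}\subseteq\mathcal{P}$ is a
$\delta$-covering if every member of $\mathcal{P}$ is at $\mathcal{L}_1$ distance
less than $\delta$ from it. We fix one of the smallest size $M_\delta$. The
\emph{metric entropy} is $\mathcal{H}(\mathcal{P},\delta)\triangleq\log M_\delta$,
and $\Ps$ denotes a member of the covering nearest to $\pi$.

Throughout, $\norm{\cdot}$ is the Euclidean norm and $x^+$ is the coordinatewise
positive part. Let $p_{\max,k}$ and $p_{\min,k}$ be the extreme values of $p_k$,
and let $u\triangleq\max_{0\le k\le K}(p_{\max,k}-p_{\min,k})$. We exclude the
trivial case $u=0$. Put $g(\tau)\triangleq(p_k(\tau)-c_k)_{k=1}^K$, with
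$p_k(\tau)\triangleq0$ for $\tau<0$. Let $\rho>0$ bound all possible values of
$\norm{g(\tau)}$, including those for $\tau<0$. Finally, $\F_\tau$ is the
$\sigma$-field generated by $\omega(0),\ldots,\omega(\tau)$, and is trivial for
$\tau<0$.

\section{Algorithm and Main Results}\label{sec:results}
We begin with the only concentration bound that is needed. It is the
Azuma--Hoeffding inequality combined with the standard splitting of a sum into
residue classes \cite{hoeffding,janson}.

\begin{thrm}\label{thm:conc}
Let $L\ge1$ be an integer. Suppose that each $Z_\tau$ is $\F_\tau$-measurable,
lies in a fixed interval of length $\ell$, and satisfies
$\E[Z_\tau\mid\F_{\tau-L}]\le\mu_\tau$ for a constant $\mu_\tau$. Then, for
$\epsilon>0$,
\[
\Pr\{\bar Z_t\ge\bar\mu_t+\epsilon\}\le\exp\{-2t\epsilon^2/(L\ell^2)\}.
\]
\end{thrm}
\emph{Proof:} See Appendix \ref{app:conc}. $\blacksquare$

\subsection{Approximately Optimal LP}
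A \emph{pure strategy} assigns to each user a map $\Omega_i\to\mathcal{A}_i$. List
the pure strategies as $\mathbf{S}^1,\ldots,\mathbf{S}^F$. For a law $\lambda$, let
$r^{(m)}_{k,\lambda}\triangleq\sum_\omega\lambda(\omega)
p_k(\mathbf{S}^m(\omega),\omega)$. Centering $p_k$ at the midpoint of its range
shows that
\begin{equation}\label{eq:tv}
|r^{(m)}_{k,\lambda}-r^{(m)}_{k,\lambda'}|\le\tfrac u2\norm{\lambda-\lambda'}_1 .
\end{equation}
Write $g^{(m)}\triangleq(r^{(m)}_{k,\Ps}-c_k)_{k=1}^K$. With $\theta$ ranging over
probability vectors, define the value and the slack of the Linear Program (LP) by
\[
G(x)\triangleq\min_\theta\Big\{\sum_m\theta_mr^{(m)}_{0,\Ps}:
\sum_m\theta_mg^{(m)}_k\le x\ \text{ for all }k\Big\},\qquad
\sigma\triangleq\max_\theta\min_k\Big(-\sum_m\theta_mg_k^{(m)}\Big).
\]
As in \cite{bv}, the LP defining $G(0)$ is assumed feasible. Thus $\sigma\ge0$,
and $\sigma=0$ is allowed.

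\textbf{Assumption 2:} For some $c>0$, $|G(x)-G(x')|\le c|x-x'|$ whenever
$x,x'\ge0$.

The next statement is \cite[Theorem 2]{bv} with a smaller constant. We prove it
directly by the usual averaging argument (cf.\ \cite{neely}).

\begin{thrm}\label{thm:lp}
Under \textbf{Assumptions 1--2}, $G(0)\le\popt+(c+1)\Delta$, where
$\Delta\triangleq\frac u2\norm{\pi-\Ps}_1$.
\end{thrm}
\emph{Proof:} See Appendix \ref{app:lp}. $\blacksquare$

We need one more constant of the LP. Hoffman's bound \cite{hoffman} states that
for each real matrix $A$ there is a $\kappa>0$ such that every $x$ is within
distance $\kappa\max_i(-(Ax)_i)^+$ of $\{x':Ax'\ge0\}$. For the cone
$\Lambda^*\triangleq\{x\in\mathbb{R}_+^K:x\cdot g^{(m)}\ge0\text{ for all }m\}$,
this gives
\begin{equation}\label{eq:hoffman}
\operatorname{dist}(x,\Lambda^*)\le\kappa\max_m(-x\cdot g^{(m)})^+
\quad\text{for all }x\ge0 .
\end{equation}
If $\sigma>0$, the definition of $\sigma$ already gives \eqref{eq:hoffman} with
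$\kappa=1/\sigma$.

\subsection{Approximate DPP Algorithm}
Fix $V>0$, a delay $D\ge1$ and a window $w\ge1$, and put $L\triangleq D+w$. The
queues start at $\Q(0)=0$ and obey
\begin{equation}\label{eq:queue}
\Q(\tau+1)=(\Q(\tau)+g(\tau-D))^+ .
\end{equation}
\begin{itemize}
\item \textbf{Algorithm} \cite{bv}\textbf{:} In slot $\tau$, the users do the
following.
\begin{itemize}
\item \textbf{Step 1:} Select an index $j$ maximizing
$\sum_{s=\tau-L+1}^{\tau-D}\log\mathcal{P}_j(\omega(s))$.
\item \textbf{Step 2:} Play a strategy $m=m_\tau$ minimizing
$Vr^{(m)}_{0,\mathcal{P}_j}+\sum_{k=1}^KQ_k(\tau)r^{(m)}_{k,\mathcal{P}_j}$.
\end{itemize}
\end{itemize}
Any common rule based on the feedback received may be used to break ties, and to
select $j$ while the window is incomplete ($\tau<L-1$). Let $I_\tau=0$ if the
window is complete and $i^*$ is the unique maximizer in Step 1, and let $I_\tau=1$
otherwise. The error probability is $\Pe\triangleq\E I_\tau$.

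Our analysis replaces the quadratic Lyapunov function by the following one. Take
$R>0$ and a closed convex cone $\Lambda\subseteq\mathbb{R}^K_+$, and let $z(x)$ be
$x$ minus its projection onto $\Lambda$. Define
\begin{equation}\label{eq:phi}
\phi(x)\triangleq\max_{0\le r\le R}\Big(r\norm{z(x)}-\frac{r^2}2\Big),\qquad
y(x)\triangleq\frac{R}{\max\{R,\norm{z(x)}\}}\,z(x).
\end{equation}
Thus $\phi\ge0$ equals $\frac12\norm{z}^2$ within distance $R$ of $\Lambda$, and
grows linearly farther out. The weights $y_\tau\triangleq y(\Q(\tau))$ have norm
at most $R$, however large the queues are. The next lemma is a sample path version
of the delayed drift bound in \cite{neely}.

\begin{lemma}\label{lem:drift}
Let $C\triangleq(D+1)^2\rho^2$. On every sample path,
\[
\phi(\Q(t+D))\le C+\sum_{\tau<t}
\Big[y_\tau\cdot g(\tau)+(D+\tfrac12)\norm{g(\tau)}^2\Big].
\]
\end{lemma}
\emph{Proof:} See Appendix \ref{app:drift}. $\blacksquare$

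The last assumption keeps the log-likelihood ratios finite and bounded. It is used
only to estimate $\Pe$.

\textbf{Assumption 3:} $0<\beta_\delta<\mathcal{P}_j(\omega)<\alpha_\delta$ for
all $j$ and all states $\omega$ that can occur.

\begin{thrm}\label{thm:main}
Let \textbf{Assumptions 1--2} hold, with $c$ increased if necessary so that
$c\ge\sqrt K\kappa u$. For all $V>0$, $\epsilon>0$ and $\gamma\in(0,1)$, the
\textbf{Algorithm} satisfies the following.
\begin{itemize}
\item \textbf{Part A:} If $t\in\mathcal{T}_0$, then with probability at least
$1-\gamma$,
\[
\bar p_0(t)\le\popt+(c+1)\Delta+\psi_t+\epsilon .
\]
\item \textbf{Part B:} If $t\in\mathcal{T}_1$, then with probability at least
$1-\gamma$, for all $k=1,\ldots,K$,
\[
\bar p_k(t)\le c_k+\Qup(t)+\frac{\sqrt K}{t}\sum_{\tau<t}(\eta_\tau-\sigma)^+
+\epsilon .
\]
\end{itemize}
Here $\mathcal{T}_i\triangleq\{t:t\ge L\ell_i^2\log(1/\gamma)/(2\epsilon^2)\}$,
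$\ell_0\triangleq u+2\kappa u\rho+(D+1)\rho^2/V$, $\ell_1\triangleq3\rho$, and
\begin{align*}
\psi_t&\triangleq(c+1)\bar\eta_t+\frac{\bar W_t+C/t}{V},&
\Qup(t)&\triangleq\sqrt{\frac{2(Vu+\bar W_t)}t+\frac{2C}{t^2}},\\
\eta_\tau&\triangleq\tfrac u2\norm{\pi_\tau-\Ps}_1+u\Pe,&
W_\tau&\triangleq(1+2D)B_\tau+2\sqrt Kw\rho u\Pe,
\end{align*}
with $B_\tau\triangleq\max_m\frac12\sum_{k=1}^K\sum_\omega\pi_\tau(\omega)
(p_k(\mathbf{S}^m(\omega),\omega)-c_k)^2$. Further, under \textbf{Assumption 3},
put $\zeta_\delta\triangleq\log^2(\alpha_\delta/\beta_\delta)$ and
$\mathcal{D}_\tau\triangleq\min_{j\ne i^*}\frac1w\sum_{s=\tau-L+1}^{\tau-D}
\E\log\frac{\Ps(\omega(s))}{\mathcal{P}_j(\omega(s))}$. If $\tau\ge L-1$ and
$\mathcal{D}_\tau>0$, then
\begin{equation}\label{eq:pe}
\Pe\le\exp\{-w\mathcal{D}_\tau^2/(2\zeta_\delta)+\mathcal{H}(\mathcal{P},\delta)\}.
\end{equation}
\end{thrm}
\emph{Proof:} See Appendix \ref{app:main}. $\blacksquare$

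\section{Interpretation and a Counterexample}\label{sec:interp}
We first recall the printed statement. Let $\nu>0$, let $b$ be the largest value
of any $|p_k|$, and put
\[
H_\tau\triangleq(1+2D)B_\tau,\quad
\Delta^\circ\triangleq b(\norm{\pi-\Ps}_1+\nu),\quad
J^\circ_t\triangleq\max_kp_{\max,k}
\Big(\delta+\frac1t\sum_{\tau<t}\norm{\pi_\tau-\pi}_1\Big).
\]
For some constants $V$, $C'$, $c$, $F_0$ and certain explicit numbers
$P^\circ_\tau\in[0,M_\delta]$, \cite[Theorem 3]{bv} asserts that each of
\begin{align}
\bar p_0(t)&\le\popt+(c+1)(\Delta^\circ+J^\circ_t)+\frac{\bar H_t+C'/t}V
+\frac1t\sum_{\tau<t}\Big(\frac{H_\tau}V+p_{\max,0}\Big)P^\circ_\tau+\epsilon,
\label{eq:oldA}\\
\bar p_k(t)&\le c_k+\sqrt{VF_0/t+\Gamma_t/t^2}+\epsilon,\qquad k=1,\ldots,K,
\label{eq:oldB}
\end{align}
holds with probability at least $1-\gamma$. Here
$\Gamma_t\triangleq V(c+1)(\Delta^\circ+J^\circ_t)+\bar H_t+C'
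+\sum_{\tau<t}(H_\tau+p_{\max,0})P^\circ_\tau$. The condition on $t$ is that, for
a block length $n$ dividing $t$,
\begin{equation}\label{eq:oldT}
\gamma>t\beta(n)\quad\text{and}\quad
t>\frac{(p_{\max,0}-p_{\min,0})\,n}{\sqrt2\,\epsilon}
\sqrt{\log\frac{n}{\gamma-t\beta(n)}} .
\end{equation}
The mixing coefficient $\beta(n)$ is the total variation distance between the law
of $(p_k(\tau),p_k(\tau+n))$ and the product of its marginals, maximized over
$\tau$ and the relevant $k$.

\begin{prop}\label{prop:counter}
Let $D\ge1$, let $w$ be odd, and let $0<\delta\le1$. Put
$q\triangleq\Pr\{\mathrm{Bin}(w,1/4)>w/2\}$ and $\epsilon=q/8$. There is an
instance with i.i.d.\ states, $\sigma>0$ and $\beta(L)=0$ that satisfies
\textbf{Assumptions 1--3} for every $c>0$ and has the following properties.
\begin{enumerate}
\item For every choice of $V,C',c,F_0,\nu$, the probability of \eqref{eq:oldB}
tends to $0$ as $t\to\infty$.
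\item The same is true of \eqref{eq:oldA} whenever
$(c+1)(\nu+\delta)+3(D+1)/V\le q/4$.
\end{enumerate}
\end{prop}
\emph{Proof:} See Appendix \ref{app:counter}. $\blacksquare$

All large multiples of $L$ satisfy \eqref{eq:oldT} in this instance, so no choice
of constants makes the printed theorem true. The faulty step is Result I in
\cite[Appendix C]{bv}, which treats a strategy chosen under a wrong estimate as if
it met the constraints. That proof also applies the Lipschitz property of $G$ at
negative arguments. With this stronger property and small errors, our argument
returns the printed inequalities without increasing $c$.

\begin{cor}\label{cor:printed}
Let \textbf{Assumption 1} hold, let $\sigma>0$, and let $G$ be $c$-Lipschitz on
$[-\sigma/2,\infty)$. Suppose that $\eta_\tau\le\sigma/2$ and
$u(1+2\sqrt Kw\rho/V)\Pe\le b\nu$ for all but finitely many $\tau$. Then there are
$C'$, $F_0$ and $\ell$, independent of $t$, $\epsilon$ and $\gamma$, such that for
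$t\ge L\ell^2\log(1/\gamma)/(2\epsilon^2)$ each of
\begin{align*}
\bar p_0(t)&\le\popt+(c+1)\Big(\Delta^\circ+b\delta
+\frac bt\sum_{\tau<t}\norm{\pi_\tau-\pi}_1\Big)+\frac{\bar H_t+C'/t}V+\epsilon,\\
\bar p_k(t)&\le c_k+\sqrt{VF_0/t}+\epsilon,\qquad k=1,\ldots,K,
\end{align*}
holds with probability at least $1-\gamma$. For nonnegative cost and penalties,
these imply \eqref{eq:oldA} and \eqref{eq:oldB}.
\end{cor}
\emph{Proof:} See Appendix \ref{app:printed}. $\blacksquare$

Under \textbf{Assumption 3}, \eqref{eq:pe} shows that the two error conditions
hold for all large $w$ if $u\delta\le\sigma$ and $\lim_\tau\mathcal{D}_\tau>0$.
Theorem \ref{thm:main} differs from the printed statement in these respects.
\begin{itemize}
\item \emph{Error terms.} Part B has the new term $(\eta_\tau-\sigma)^+$, the
error that the slack cannot absorb. In Proposition \ref{prop:counter} it equals
$3q/4$, while the true violation is $q/4$. The remaining term $\Qup(t)$ is
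$O(t^{-1/2})$, as in \eqref{eq:oldB}. Part A has the form of \eqref{eq:oldA}, with
ranges in place of maxima and different coefficients on the error probability. The
revision in \cite{bv2} instead adds a multiple of
$\frac1t\sum_{\tau<t}\tau P^\circ_\tau$ to the cost, which grows linearly in $t$
for a fixed window. Our $\psi_t$ stays bounded.
\item \emph{Constants.} The printed theorem leaves $V$ and $c$ unspecified, and
\eqref{eq:oldA} says nothing once $(c+1)(\Delta^\circ+J_t^\circ)$ is large. In
Theorem \ref{thm:main}, $V$ is arbitrary and $c$ depends only on the LP and $u$.
\item \emph{Waiting time.} The order $\epsilon^{-1}$ in \eqref{eq:oldT} is
impossible with constants independent of $\delta$ and $\nu$. Indeed, take one
strategy, $\mathcal{P}=\{\pi\}$, $p_1\equiv c_1$, and fair coin tosses as costs.
With $n=1$ and $\delta,\nu\to0$, it would give $\bar p_0(t)\le1/2+O(1/t)$ with
probability at least $3/4$, contrary to the central limit theorem. The cause is
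that \cite{bv} uses McDiarmid's inequality with $(t/n)^2$ in the exponent instead
of $t/n$. The repaired threshold has the form of $\mathcal{T}_i$. In
$\mathcal{T}_i$ the block length is $L$, the range is $\ell_i$, and no mixing term
appears.
\item \emph{Dependence on $w$.} The decay is still exponential. However,
$\zeta_\delta$ belongs in the denominator of \eqref{eq:pe}, and the bound needs a
complete window and $\mathcal{D}_\tau>0$. We have also restored the square in
$B_\tau$, as is done in \cite{bv2}.
\item \emph{Almost sure bounds.} Take $\gamma=t^{-2}$ and
$\epsilon=\ell_i\sqrt{L\log t/t}$. By the Borel--Cantelli lemma, almost surely
$\limsup_t\bar p_0(t)\le\popt+(c+1)\Delta+\limsup_t\psi_t$ and
$\limsup_t\bar p_k(t)\le c_k+\sqrt K(\limsup_\tau\eta_\tau-\sigma)^+$ for $k\ge1$.
\end{itemize}

\section{Concluding Remarks}\label{sec:concl}
A quadratic Lyapunov function multiplies every fluctuation and every estimation
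error by a queue length that may be unbounded. Clipping its gradient removes this
difficulty without changing the algorithm, and one concentration step then
controls both the cost and the penalties. The resulting bounds also show what
estimation costs: the constraints are met in the limit when their slack covers the
error, and they can be violated otherwise.

\appendices
\section{Proof of Theorem \ref{thm:conc}}\label{app:conc}
Hoeffding's lemma \cite{hoeffding} says that
$\E e^{\lambda\xi}\le e^{\lambda^2\ell^2/8}$ if $\xi$ has mean zero and lies in an
interval of length $\ell$. Let $S_i$ be the sum of
$Z_\tau-\E[Z_\tau\mid\F_{\tau-L}]$ over the $n_i$ slots $\tau<t$ with
$\tau\equiv i\pmod L$. Its terms are martingale differences, so the lemma applies
conditionally to each in turn. By H\"older's inequality,
\[
\E e^{\lambda\sum_iS_i}\le\prod_{i=0}^{L-1}\big(\E e^{\lambda LS_i}\big)^{1/L}
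\le\prod_{i=0}^{L-1}e^{n_i\lambda^2L\ell^2/8}=e^{t\lambda^2L\ell^2/8}.
\]
Since $\sum_iS_i\ge t(\bar Z_t-\bar\mu_t)$, Markov's inequality with
$\lambda=4\epsilon/(L\ell^2)$ gives the claim. $\blacksquare$

\section{Proof of Theorem \ref{thm:lp}}\label{app:lp}
Take a policy feasible for $\mathbf{P_0}$, with objective value $p$. In slot
$\tau$, $X(\tau)$ selects a pure strategy independently of $\omega(\tau)$, with
some law $\theta(\tau)$. By \eqref{eq:tv}, for $k=0,\ldots,K$,
\[
\sum_m\theta_m(\tau)r^{(m)}_{k,\Ps}
\le\E p_k(\tau)+\Delta+\tfrac u2\norm{\pi_\tau-\pi}_1 .
\]
Average over $\tau<t$, and take a limit point of the averages of $\theta(\tau)$.
By \textbf{Assumption 1}, it is feasible for $G(\Delta)$ and has cost at most
$p+\Delta$. Hence $G(0)\le G(\Delta)+c\Delta\le p+(c+1)\Delta$. Now take the
infimum over policies. $\blacksquare$

\section{Proof of Lemma \ref{lem:drift}}\label{app:drift}
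We use the standard facts that the projection onto a closed convex set and its
residual $z$ are $1$-Lipschitz, and that $\nabla\frac12\norm{z}^2=z$. The chain
rule gives $\nabla\phi=y$. This gradient is $1$-Lipschitz, since $y$ is the
projection of $z$ onto a ball. Also $\phi(x^+)\le\phi(x)$, because $x^+$ is at
least as close as $x$ to every point of $\Lambda\subseteq\mathbb{R}_+^K$. By
\eqref{eq:queue},
$\norm{\Q(\tau+D)-\Q(\tau)}\le\sum_{s=\tau-D}^{\tau-1}\norm{g(s)}$. Therefore
\begin{align*}
\phi(\Q(\tau+D+1))-\phi(\Q(\tau+D))
&\le y_{\tau+D}\cdot g(\tau)+\tfrac12\norm{g(\tau)}^2\\
&\le y_\tau\cdot g(\tau)+\tfrac12\norm{g(\tau)}^2
+\sum_{s=\tau-D}^{\tau-1}\frac{\norm{g(s)}^2+\norm{g(\tau)}^2}2 .
\end{align*}
Sum over $0\le\tau<t$. Each index $s$ occurs at most $D$ times, and the negative
indices contribute at most $D^2\rho^2/2$. Finally,
$\phi(\Q(D))\le\frac12\norm{\Q(D)}^2\le D^2\rho^2/2$. $\blacksquare$

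\section{Proof of Theorem \ref{thm:main}}\label{app:main}
Put $a^{(m)}\triangleq r^{(m)}_{0,\Ps}-G(0)$. These numbers lie in an interval of
length $u$ containing $0$. Call $m$ \emph{greedy} at $x\ge0$ if it minimizes
$Va^{(m)}+x\cdot g^{(m)}$. In that case, for every probability vector $\theta$,
\begin{equation}\label{eq:greedy}
Va^{(m)}+x\cdot g^{(m)}\le\sum_n\theta_n\big(Va^{(n)}+x\cdot g^{(n)}\big).
\end{equation}
Fix $t$, $\Lambda$, $R$ and $v\ge0$. Suppose that the constants $A_\tau$ satisfy
\begin{equation}\label{eq:A}
va^{(m)}+y(x)\cdot g^{(m)}+\eta_\tau\norm{y(x)}_1\le A_\tau
\quad\text{whenever $m$ is greedy at $x\ge0$.}
\end{equation}
We derive one inequality from \eqref{eq:A}, and then use it twice.

\textbf{The common inequality.} The variable
\[
Z_\tau\triangleq v(p_0(\tau)-G(0))+y_\tau\cdot g(\tau)
+(D+\tfrac12)\norm{g(\tau)}^2
\]
lies in a fixed interval of length $\ell\triangleq vu+2R\rho+(D+1)\rho^2$. Let
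$m'_\tau$ be $m_\tau$ if $I_\tau=0$, and the first greedy strategy at $\Q(\tau)$
otherwise. In both cases $m'_\tau$ is greedy at $\Q(\tau)$. By \eqref{eq:tv}, for
$k=0,\ldots,K$,
\[
|r^{(m_\tau)}_{k,\pi_\tau}-r^{(m'_\tau)}_{k,\Ps}|
\le\tfrac u2\norm{\pi_\tau-\Ps}_1+uI_\tau=\eta_\tau+u(I_\tau-\Pe).
\]
The variables $m_\tau$, $m'_\tau$, $I_\tau$ and $y_\tau$ are
$\F_{\tau-1}$-measurable, and $\omega(\tau)$ is independent of $\F_{\tau-1}$. So
\eqref{eq:A} gives
\[
\E[Z_\tau\mid\F_{\tau-1}]\le A_\tau+v\eta_\tau+(1+2D)B_\tau
+u(v+\norm{y_\tau}_1)(I_\tau-\Pe).
\]
The last term is zero for $\tau<L-1$. For the other slots, $I_\tau$ is independent
of $\F_{\tau-L}$, while $y_{\tau-w}$ is $\F_{\tau-L}$-measurable. With
$y_{\tau-w}$ in place of $y_\tau$, that term would therefore have mean zero given
$\F_{\tau-L}$. Since $\norm{y_\tau-y_{\tau-w}}_1\le\sqrt Kw\rho$ and
$\E|I_\tau-\Pe|\le2\Pe$, we obtain
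\[
\E[Z_\tau\mid\F_{\tau-L}]\le A_\tau+v\eta_\tau+W_\tau .
\]
By Lemma \ref{lem:drift} and Theorem \ref{thm:conc}, with probability at least
$1-\gamma$,
\begin{equation}\label{eq:master}
\frac{\phi(\Q(t+D))}t+v\big(\bar p_0(t)-G(0)\big)
\le\frac Ct+\bar A_t+v\bar\eta_t+\bar W_t+\ell\sqrt{\frac{L\log(1/\gamma)}{2t}} .
\end{equation}

\textbf{Part A.} Take $v=V$, $\Lambda=\Lambda^*$ and $R=\kappa Vu$, so that
$\ell=V\ell_0$. Let $m$ be greedy at $x$, and write $y(x)=sz(x)$, where
$s\in(0,1]$ is the factor in \eqref{eq:phi}. As $x-z(x)\in\Lambda^*$, we have
$z(x)\cdot g^{(m)}\le x\cdot g^{(m)}$. Hence
\begin{equation}\label{eq:mix}
Va^{(m)}+y(x)\cdot g^{(m)}\le(1-s)Vu+s\big(Va^{(m)}+x\cdot g^{(m)}\big).
\end{equation}
If $s=1$, the right side is at most $0$, by \eqref{eq:greedy} with $\theta$
optimal for $G(0)$. If $s<1$, then $s\norm{z(x)}=R$, and \eqref{eq:hoffman}
provides an $n$ with $x\cdot g^{(n)}\le-\norm{z(x)}/\kappa$. Comparing $m$ with
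$n$ bounds the right side by $Vu-R/\kappa=0$.

Since $\norm{y(x)}_1\le\sqrt KR\le Vc$, condition \eqref{eq:A} holds with
$A_\tau=Vc\eta_\tau$. Drop $\phi\ge0$ from \eqref{eq:master}, divide by $V$, and
apply Theorem \ref{thm:lp}. For $t\in\mathcal{T}_0$, this is Part A.

\textbf{Part B.} Take $v=0$, $\Lambda=\{0\}$ and $R=t\Qup(t)$. Then
$R^2/2=C+t(Vu+\bar W_t)$. In particular $R\ge(D+1)\rho$, so $\ell\le R\ell_1$. Let
$m$ be greedy at $x$. With $\theta$ attaining $\sigma$, \eqref{eq:greedy} gives
$x\cdot g^{(m)}\le Vu-\sigma\norm{x}_1$. The same inequality holds with $y(x)=sx$
in place of $x$, because $0<s\le1$. Thus \eqref{eq:A} holds with
$A_\tau=Vu+\sqrt KR(\eta_\tau-\sigma)^+$. For $t\in\mathcal{T}_1$,
\eqref{eq:phi} and \eqref{eq:master} give
\[
R\norm{\Q(t+D)}-\frac{R^2}2\le\phi(\Q(t+D))
\le\frac{R^2}2+\sqrt KR\sum_{\tau<t}(\eta_\tau-\sigma)^++Rt\epsilon .
\]
By \eqref{eq:queue}, $t(\bar p_k(t)-c_k)\le Q_k(t+D)$ for every $k\ge1$. Dividing
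by $Rt$ proves Part B.

\textbf{The error probability.} If the window is complete and $I_\tau=1$, then for
some $j\ne i^*$ the $w$ variables
$\log(\mathcal{P}_j(\omega(s))/\Ps(\omega(s)))$ have a nonnegative average. They
are independent and lie in an interval of length $2\sqrt{\zeta_\delta}$, and their
average has mean at most $-\mathcal{D}_\tau$. Theorem \ref{thm:conc} with lag $1$
and a union bound over $j$ give \eqref{eq:pe}. $\blacksquare$

\section{Proof of Proposition \ref{prop:counter}}\label{app:counter}
Take $N=2$ and $K=1$. User 1 sees a bit $\omega$ and has a single action. User 2
has a single state and chooses a bit $\alpha$. Set
\[
p_1=\mathbf{1}\{\alpha\ne\omega\},\quad p_0=p_1-1,\quad c_1=\tfrac14+\tfrac q4,
\quad\mathcal{P}=\{\mathrm{Ber}(\tfrac14),\mathrm{Ber}(\tfrac34)\},\quad
\pi_\tau=\pi=\mathrm{Ber}(\tfrac14).
\]
The covering is $\mathcal{P}$ itself, and $\Ps=\pi$. In any distributed policy,
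$\alpha(\tau)$ is independent of $\omega(\tau)$. So $\alpha\equiv0$ is optimal and
$\popt=-3/4$. Also $\sigma=q/4$, and $G$ is constant on $[-q/4,\infty)$. All three
assumptions hold.

Step 2 minimizes $(V+Q_1(\tau))r^{(m)}_{1,\mathcal{P}_j}-V$. Whatever $V$ and the
queue are, the algorithm therefore plays the majority bit of the window. Let it
use the estimate $\pi$ while the window is incomplete. Then $p_0(\tau)$ and
$p_1(\tau)$ depend only on the states in slots $\tau-L+1,\ldots,\tau$. Hence
$\beta(L)=0$ and $\operatorname{Var}\bar p_1(t)\le L/t$. For $\tau\ge L-1$,
\[
\E p_1(\tau)=\tfrac14(1-q)+\tfrac34q=\tfrac14+\tfrac q2 .
\]
Thus $\bar p_1(t)\to c_1+q/4$ and $\bar p_0(t)\to\popt+q/2$ in probability.

Since $\Gamma_t=O(t)$, the right side of \eqref{eq:oldB} tends to $c_1+q/8$. This
proves the first claim. For the second, note that $p_{\max,0}=0$,
$\Delta^\circ=\nu$, $J_t^\circ=\delta$ and $P_\tau^\circ\le2$. Also
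$H_\tau\le D+1$, with or without the square in $B_\tau$. So the right side of
\eqref{eq:oldA} is at most $\popt+3q/8+o(1)$. $\blacksquare$

\section{Proof of Corollary \ref{cor:printed}}\label{app:printed}
The sum in Part B of Theorem \ref{thm:main} is now bounded in $t$, and
$\Qup(t)=O(t^{-1/2})$. This gives the second inequality for a suitable $F_0$.

For the first, note that $\Lambda^*=\{0\}$. Take $v=V$, $\Lambda=\{0\}$ and
$R=2Vu/\sigma$, and consider a slot in which both error conditions hold. If
$\norm{x}\le R$, then $y(x)=x$. Using \eqref{eq:greedy} with $\theta$ optimal for
$G(-\eta_\tau)$, the left side of \eqref{eq:A} is at most
$V(G(-\eta_\tau)-G(0))\le Vc\eta_\tau$. If $\norm{x}>R$, use \eqref{eq:mix} and
\eqref{eq:greedy} with $\theta$ attaining $\sigma$. The left side is then at most
$Vu-(\sigma-\eta_\tau)\norm{y(x)}_1\le Vu-\sigma R/2=0$.

So $A_\tau=Vc\eta_\tau$ is admissible in such a slot. Since $u\le2b$,
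\[
\frac{A_\tau+V\eta_\tau+W_\tau}V
\le(c+1)b\big(\norm{\pi_\tau-\pi}_1+\delta+\nu\big)+\frac{H_\tau}V .
\]
In each of the finitely many other slots some finite $A_\tau$ is admissible,
because $y$ is bounded. Absorb their contribution and $C$ into $C'$. The first
inequality now follows from \eqref{eq:master}, Theorem \ref{thm:lp} and
$\Delta+b\nu\le\Delta^\circ$. $\blacksquare$

\end{document}
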